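# FEW STATISTICS, LONG HORIZONS: HOW MUCH A RESET TEST MUST RETAIN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A one-step reset test of a Markov update rule retains the conditional means of some output statistics. On $N$ states, exact identification of all endpoint risks through horizon $H$ generically takes $\min(H,N-1)$ statistics. We study the worst-case number when an ambiguity of $\varepsilon$ is tolerated. Endpoint risk still requires $\Theta(H)$ statistics, whereas time-averaged risk requires $\Theta(\min(H,1/\varepsilon))$. The average over the last $w$ steps interpolates at $\Theta(H/(1+\varepsilon w))$. The probability of any failure has a third rate: $O(\varepsilon^{-1}\log^2\min(H,N))$ statistics suffice, and we prove a nearly matching lower bound. Its main ingredient is that approximating the $n\times n$ triangular matrix requires rank $(\log n)^{2-o(1)}$ even in mean absolute error under a suitable law. The upper bounds cover history-dependent alternatives, so robust dynamic programming attains them. The lower bounds use frozen kernels and apply to arbitrary statistics.

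## 1 INTRODUCTION

Suppose an agent rewrites its memory a million times and answers one query after each rewrite. Its operator may ask whether the last answer is wrong, how often answers are wrong, or whether any answer is ever wrong. An evaluator resets the memory, runs one update, and keeps a few numbers about the output. How many numbers does each question require?

Anonymous (2026) introduced this interface for memory compaction and counted the statistics needed for exact identification. Their Corollary 6 gives $\min(H,2^k-1)$ for a generic block of $k$ records. That count rests on perturbations whose effect on risk may be arbitrarily small. It leaves open whether the obstruction survives a fixed tolerance, and whether the choice of risk matters.

The first answer is that the obstruction survives for endpoint risk. Even a tolerance of $1/5$ can require a number of statistics proportional to $H$. Averaging removes the obstruction at a rate set by the window length.

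The second answer concerns the probability of any failure. This risk can hinge on a single time step, just as endpoint risk can. Nevertheless, about $\log^2H$ statistics are necessary and sufficient. For $k$ records, $O(k^2/\varepsilon)$ suffice at any specified horizon, however long.

Table 1: Worst-case test sizes at a small fixed tolerance, with arbitrary losses in $[0,1]$.

| Risk | Horizon $H$, any state space | $k$ records, worst horizon |
|---|---|---|
| Error at the last step | $\Theta(H)$ | between $c2^{k/2}$ and $2^k$ |
| Any error | $(\log H)^{2-o(1)}$ | $k^{2-o(1)}$ |
| Average error | $\Theta(1)$ | $\Theta(1)$ |

As in the exact count, the statistics may be chosen with knowledge of the kernel. The results measure the information a test must retain. They do not count reset calls.

## 2 Related work

Value-directed compression and value equivalence preserve chosen continuation functions (Poupart & Boutilier, 2002; Grimm et al., 2020). Grimm et al. (2021) show that matching one backup of a discounted value function preserves that value. Our Lemma 4 is the same observation with complex discounts, killing, and history dependence. Complex discounts and characteristic functions are established in reinforcement learning (De Asis et al., 2018; Farahmand, 2019), as is model equivalence for return statistics (Kastner et al., 2023). We add nearly matching bounds on how many statistics certify a finite-horizon risk.

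The path-risk upper bound is a Fourier analogue of the dyadic Count-Min sketch (Cormode & Muthukrishnan, 2005). It uses a monotone band-limited minorant of the kind studied by Carneiro & Littmann (2023), and the hitting-time bound of Norris et al. (2014).

In the uniform norm, the approximate rank of the triangular matrix lies between orders $\log^2n$ and $\log^3n$ (see Kashin et al., 2018). Srinivasan & Yehudayoff (2023) determine its discrepancy. Lin et al. (2026) use Haar projections and a rank–Frobenius argument for a different factorization parameter. Our tests lead to mean absolute error, which permits rare, very large errors. Such a weakening can reduce the required dimension substantially, as it does for Walsh functions (see Malykhin, 2024). Theorem 3 shows that the exponent two survives it.

## 3 Model and test interface

Let $K$ be a stochastic matrix on a finite set $\mathcal E$, let $\mu$ be an initial law, and let $L:\mathcal E\to[0,1]$ be a loss. A *test* is a subspace $V\subseteq\mathbb R^{\mathcal E}$ containing $\mathbf 1$. It reports $Kv$ for each $v\in V$. Its *size* is $\dim V$, including the constant.

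A process with $E_0\sim\mu$ is *compatible* if

$$\mathbb E[v(E_t)\mid E_0,\dots,E_{t-1}]=(Kv)(E_{t-1})\qquad(v\in V,\ t\ge1).\tag{1}$$

It is *frozen* if it is a Markov chain with one fixed kernel. For $1\le w\le H$, define the *window risk* and the *path risk*

$$A_{H,w}=\frac1w\sum_{t=H-w+1}^H\mathbb EL(E_t),\qquad F_H=1-\mathbb E\prod_{t=1}^H\bigl(1-L(E_t)\bigr).$$

Endpoint risk has $w=1$, and average risk has $w=H$. Suppose the query at time $t$ fails with probability $L(E_t)$, independently given the path. Then $F_H=\Pr(T\le H)$, where $T\in\{1,2,\dots,\infty\}$ is the first failure time.

The *width* of a test is the supremum minus the infimum of the risk over compatible frozen processes. Its *robust width* uses all compatible processes. Rectangular robust dynamic programming computes the latter interval from the reported moments (Iyengar, 2005).

Let $m_{\rm win}(H,w,\varepsilon)$ be the least $m$ such that every instance $(K,\mu,L)$ has a test of size at most $m$ and width at most $\varepsilon$ for $A_{H,w}$. Define $m_{\rm path}(H,N,\varepsilon)$ likewise for $F_H$, over instances with at most $N$ states. Throughout, $\log$ has base two, and $c,C$ are positive absolute constants that may change between lines.

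## 4 How many statistics does each risk require?

### 4.1 Tolerance helps only through averaging

**Theorem 1 (Sharp count for window risk).** *For $1\le w\le H$ and $0<\varepsilon<1/4$,*

$$\frac{H}{4800(1+\varepsilon w)}\le m_{\rm win}(H,w,\varepsilon)\le\frac{CH}{1+\varepsilon w}.$$

*The upper bound also holds for robust width. The lower bound uses one initial state and at most $2H^2$ states.*

The upper bound approximates the window by decaying exponentials. The lower bound plants unrelated loss patterns that the window reveals at different offsets. Appendix B gives both proofs.

### 4.2 Any-failure risk has a squared-logarithmic count

**Theorem 2 (Nearly sharp count for path risk).** *Let $n=\min(H,N)\ge2$, $0<\varepsilon<1/4$, and $X=\varepsilon^{-1}\log^2n$. Then*

$$m_{\rm path}(H,N,\varepsilon)\le CX,$$

*and the same bound holds for robust width. If $n^{-1/4}\le\varepsilon\le10^{-4}$, then*

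$$m_{\rm path}(H,N,\varepsilon)\ge\frac{cX}{\log^{10}X},$$

*already for one initial state.*

A first failure occurs only once, so the probabilities $\Pr(T=t)$ sum to at most one. It therefore suffices to enclose a step function between two exponential sums that are close on average under the true law of $T$. We use $O(\log n)$ time scales and $O(\varepsilon^{-1}\log n)$ frequencies at each scale (Appendix C). The converse, proved in Appendix E, rests on the following matrix statement.

**Theorem 3 (Rank of the triangular matrix in mean error).** *Let $Q,R\ge1$ be integers and $Y=Q4^R$. Let $\Omega$ be an ordered set of $Q\,4^{2^{R+1}-1}$ points. There is a law $\lambda$ on $\Omega^2$, with uniform marginals, such that every real matrix $U$ satisfying*

$$\mathbb E_\lambda\bigl|U(x,y)-\mathbf 1\{x<y\}\bigr|\le10^{-4}/Q$$

*has rank at least $cY/\log^{10}Y$.*

For $Q=1$ this is $(\log|\Omega|)^{2-o(1)}$. The exponent is optimal for every choice of law. Indeed, a comparison is a sum of $O(\log|\Omega|)$ prefix-equality tests, and each prefix can be hashed into $O(\log|\Omega|)$ buckets.

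The proof in Appendix D takes local differences that turn the triangular matrix into an identity matrix. It samples their locations with a branching process. Shared ancestry limits the damage from rare large errors, so deleting some rows and columns restores a Frobenius bound.

## 5 What connects test size to approximation

Put $D=I$ for window risk and $D=\operatorname{diag}(1-L)$ for path risk. Write $\ell_t=\mathbb EL(E_t)$ in the first case and $\ell_t=\Pr(T=t)$ in the second. The test spanned by $\mathbf 1$ and $(DK)^jL$, $0\le j<H$, determines $\ell_1,\dots,\ell_H$ by repeated conditioning. We call it the *exact test*. Smaller tests use resolvents.

**Lemma 4 (One statistic fixes one transform value).** *For complex $|z|<1$, let $f_z=(I-zDK)^{-1}L$. If $V$ contains the real and imaginary parts of $f_z$, then every compatible process satisfies*

$$\sum_{t\ge1}z^t\ell_t=z\,\mu Kf_z.$$

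The lower bounds use chains that leave a clock exactly once. Formally, a *one-exit chain* has distinct exit rows indexed by $x$ and entry states indexed by $y$. Row $x$ has a mixture component $\nu_x$, a law on the entry states. We require that replacing these components by arbitrary laws $\nu'_x$ gives risk

$$\operatorname*{avg}_x\sum_y\nu'_x(y)\,v(x,y)\tag{2}$$

for a fixed matrix $v$. Let $\lambda$ draw $x$ uniformly and then $y$ from $\nu_x$.

**Lemma 5 (Width dominates mean approximation error).** *For every test $V$ of a one-exit chain, there is a matrix $U$ whose rows are restrictions of members of $V$ to the entry states, and for which the width is at least $2\mathbb E_\lambda|v-U|$.*

Appendix A proves both lemmas.

**Why stepwise residuals miss the saving.** Anonymous (2026) bounds ambiguity by $\sum_{j<H}\operatorname{span}(r_j)$, where $K^jL-r_j\in V$. Consider a countdown on $\{0,\dots,H-1\}$ with absorbing failure at zero. Its continuations are $\mathbf 1\{i\le j\}$ for both endpoint and path risk. If the residual sum is below one, their successive differences give approximations in $V$ to all $H$ unit vectors, with uniform errors summing to less than one. Diagonal dominance then forces $\dim V\ge H$. Thus that bound cannot yield Theorem 2. Lemma 4 is exact at every step, so approximation error is paid only once.

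## 6 Finite precision and the operating regime

The resolvent tests do not hide information in very low-order digits. Suppose (1) holds for each retained $f_z$ only within $\xi\|f_z\|_\infty$. The robust width is then at most

$$\varepsilon+C\xi H\Bigl(\frac H{\varepsilon w}\Bigr)^{3/2}\ \text{ for windows},\qquad\varepsilon+\frac{C\xi H\log n}{\varepsilon}\ \text{ for paths}.\tag{3}$$

Appendices B and C verify these bounds.

The lower bounds do not rely on transition zeros. Mix $K$ and its witnesses with the uniform kernel, using weight $\zeta$. Compatibility is preserved, and each risk changes by at most $H\zeta$. Both constructions leave positive slack, so both bounds hold for strictly positive kernels.

## 7 Discussion

The risk question should be fixed before the statistics are chosen. On the same block of records, the three natural questions have constant, nearly quadratic, and exponential worst-case costs. Allowing history-dependent alternatives changes none of these rates.

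Three limits remain. Theorem 2 leaves a factor $\log^{10}X$. The endpoint count in terms of $N$ alone is located only between orders $\sqrt N$ and $N$. Finally, the statistics depend on $K$. Statistics designed from an inaccurate model still give a valid robust interval once their true moments are known, but that interval need not be narrow.

## A The two reductions

*Proof of Lemma 4.* Put $\Pi_t=\prod_{i=1}^tD(E_i,E_i)$, so that $\ell_t=\mathbb E[\Pi_{t-1}L(E_t)]$. Define

$$a_t=\mathbb E[\Pi_{t-1}f_z(E_t)],\qquad b_t=\mathbb E[\Pi_{t-1}(Kf_z)(E_{t-1})].$$

The identity $L=f_z-zDKf_z$ gives $\ell_t=a_t-zb_{t+1}$. Hence

$$\sum_{t\ge1}z^t\ell_t=z\mu Kf_z+\sum_{t\ge1}z^t(a_t-b_t).\tag{4}$$

Compatibility gives $a_t=b_t$. □

Under the mismatch of Section 6, the last sum in (4) has modulus at most $\xi\|f_z\|_\infty/(1-|z|)$.

*Proof of Lemma 5.* Let $U(x,\cdot)$ be a best $L^1(\nu_x)$ approximation to $v(x,\cdot)$ from $V$, with error $e_x$. By duality, there is $g_x$ with $|g_x|\le1$, $\nu_x(g_xf)=0$ for all $f\in V$, and $\nu_x(g_xv(x,\cdot))=e_x$. Since $\mathbf 1\in V$, both $(1\pm g_x)\nu_x$ are probability laws. Substituting them gives two compatible frozen kernels. By (2), their risks differ by $2\operatorname{avg}_xe_x$. □

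## B Window risk

### B.1 A damped Jackson kernel

*Proof of the upper bound in Theorem 1.* Fix an integer $2\le q\le H$. Put $M=2H+1$, $\Delta=M/q$, and

$$\kappa(d)=\Bigl|\frac1q\sum_{j=0}^{q-1}e^{2\pi ijd/M}\Bigr|^4.$$

This is an $M$-periodic sum of at most $4q-3$ exponentials, with nonnegative coefficients summing to one. The elementary sine bounds give $\kappa(d)\le\min\{1,(\Delta/2|d|)^4\}$ for $|d|\le H$. They also give $\kappa(d)\ge(2/\pi)^4$ for $|d|\le\Delta/2$.

Define a probability law on the integers $d\ge-H$ by $\sigma(d)=q^{-d/M}\kappa(d)/Z_0$. The terms with $-\Delta/2\le d\le0$ show that $Z_0\ge c\Delta$. Successive periods have mass ratio $1/q$, so $\sigma\{d>H\}=1/q$. For $|d|\le H$, convexity gives $q^{2|d|/M}\le1+2|d|/\Delta$. Therefore

$$\sum_{|d|\le H}|d|\sigma(d)\le\frac C\Delta\sum_{d\ge1}d\,\min\{1,(\Delta/2d)^4\}\sqrt{1+2d/\Delta}\le C\Delta.$$

Let $\omega(t)=w^{-1}\mathbf 1\{H-w<t\le H\}$ and $g=\omega*\sigma$. Shifting $\omega$ by $d$ changes it by $2\min(1,|d|/w)$ in $\ell^1$. Thus

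$$\|g-\omega\|_1\le C\Delta/w+2/q\le C_0H/(qw),\qquad C_0\ge1.$$

For $t\ge1$, the convolution uses only arguments $d\ge1-H$. On this range, $g(t)$ is therefore a combination of at most $4q-3$ powers $z^t$ with $|z|=q^{-1/M}$. Retain the corresponding $f_z$. Lemma 4 fixes $\sum_{t\ge1}g(t)\ell_t$. Since $0\le\ell_t\le1$, the robust width is at most $\|g-\omega\|_1$.

Take $q=\lceil C_0H/(\varepsilon w)\rceil$ if this is at most $H$, and use the exact test otherwise. The size is at most $C\min\{H,H/(\varepsilon w)\}\le2CH/(1+\varepsilon w)$. □

The coefficients of $g$ have total modulus at most $\sqrt q/Z_0\le Cq^{3/2}/H$. Also $\|f_z\|_\infty\le(1-|z|)^{-1}\le CH$. With (4), this proves the first bound in (3).

### B.2 Planted loss patterns

We first recall a standard counting argument (cf. Alon et al., 1985). For each $r$ there is a sign matrix $\Sigma\in\{\pm1\}^{r\times r}$ such that

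$$\operatorname{rank}U\le r/200\quad\Longrightarrow\quad\operatorname*{avg}_{x,y}|\Sigma_{xy}-U_{xy}|\ge1/4.\tag{5}$$

This is immediate for $r<200$. Otherwise put $m=\lfloor r/200\rfloor$. By Warren (1968), $a$ polynomials of degree at most $d$ in $l\le a$ real variables have at most $(4eda/l)^l$ zero-free sign patterns. Matrices of rank at most $m$ thus have at most $(4er/m)^{2rm}\le e^{0.08r^2}$ such patterns. A random $\Sigma$ is within Hamming distance $r^2/4$ of a given pattern with probability at most $e^{-r^2/8}$. Some $\Sigma$ is therefore far from all of them. Each sign error costs at least one, and zero entries are handled by perturbing the factors of $U$.

*Proof of the lower bound in Theorem 1.* Put $b=\lfloor4\varepsilon w\rfloor+1\le w$. There are at least $H/(3b)$ centres $t\in\{b,3b,5b,\dots\}$ with $t\le H$. Their intervals $(t-b,t+b)$ are disjoint. Join $t$ to the centre whose interval contains $t-w$, if one exists. That centre is smaller than $t$, so the graph is a forest. Choose an independent set $t_1,\dots,t_r$ with $r\ge H/(6b)$, and define

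$$h_y(\tau)=\sum_{x=1}^r\Sigma_{xy}\,(b-|\tau-t_x|)_+ .$$

Then $h_y(t_x)=b\Sigma_{xy}$ and $h_y(t_x-w)=0$. Also $h_y(\tau)=0$ for $\tau\le0$.

For each $y\le r$, build a deterministic line $(y,1)\to\dots\to(y,H)$ with an absorbing last state. Give it losses

$$L(y,\tau)=\tfrac12+\tfrac12\{h_y(\tau)-h_y(\tau-1)\}\in\{0,\tfrac12,1\}.$$

Start at $c_0$ on a clock $c_0\to c_1\to\cdots$ with loss $1/2$. From $c_{H-t_x}$ the chain may exit to $(y,1)$, with $y$ uniform. Choose the exit probabilities so that each exit is used with probability $1/r$. The clock ends at the last exit, so there are at most $H+rH\le2H^2$ states.

After exit $x$ and entry $y$, the state at time $H$ is $(y,t_x)$. The window losses telescope to

$$v(x,y)=\tfrac12+\tfrac b{2w}\Sigma_{xy}.$$

Suppose $\dim V\le r/200$. Since $V$ contains the constants, Lemma 5 and (5) give width at least $b/(4w)>\varepsilon$. Hence a successful test has size greater than $H/(1200b)$. Finally, $b\le4(1+\varepsilon w)$. □

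## C A sparse enclosure for path risk

*Proof of the upper bound in Theorem 2.* If $\varepsilon<1/n$, use the smaller of the exact test and $\mathbb R^{\mathcal E}$. Its size is at most $n+1\le CX$. Otherwise it suffices, after rescaling $\varepsilon$, to obtain robust width $C\varepsilon$.

**Nonnegative pieces.** Let $\varrho$ be the probability density proportional to $\{\sin(y+1)/(y+1)\}^4$. It has mean $-1$, and its Fourier transform is supported in $[-4,4]$. Put

$$\chi(x)=\mathbf 1\{x<0\},\qquad\theta(x)=-\int_x^\infty y\varrho(y)\,dy.$$

The function $\theta$ is Lipschitz. It decreases from one on the negative axis and increases to zero on the positive axis. Moreover,

$$0\le\chi(x)-\theta(x)\le C/(1+x^2).\tag{6}$$

Hence $\phi(x)=\theta(x)-\theta(x/2)$ and $\psi(x)=1-\theta(x)-\theta(-x)$ are nonnegative and $O(1/(1+x^2))$. Their derivatives have Fourier support in $[-4,4]$, so they do too.

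**Random periodization.** Set

$$\delta=\varepsilon H/n,\qquad J=\lceil\log(n/\varepsilon^3)\rceil\le C\log n,\qquad\Lambda=2^J\delta\ge H/\varepsilon^2.$$

Draw $s$ uniformly from $[s_0,2s_0]$, where $s_0=J/\varepsilon$. Define $\phi_s(x)=\sum_{l\in\mathbb Z}\phi(x-ls)$, and define $\psi_s$ likewise. By Poisson summation, each is a trigonometric polynomial with $O(s_0)$ terms, whose coefficients have total modulus $O(1)$.

The densities of the variables $ls$, $l\ne0$, sum to at most $2/s_0$ at every point. This holds because the reciprocals of the positive integers in any interval $[a,2a]$ sum to less than two. Consequently, for every $x$,

$$\phi_s(x)\ge\phi(x),\qquad\mathbb E_s\phi_s(x)\le\phi(x)+2\|\phi\|_1/s_0,\tag{7}$$

and likewise for $\psi$. Now define

$$u(x)=\theta(0)+\psi_s(x/\delta)+\sum_{j=0}^{J-1}\phi_s\bigl(x/(2^j\delta)\bigr).$$

It has $O(J^2/\varepsilon)$ frequencies. Without periodization, the sum telescopes to

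$$\{1-\theta(-x/\delta)\}-\{\theta(x/\Lambda)-\theta(0)\}.$$

The second bracket lies in $[0,C|x|/\Lambda]$. For $x\ne0$, (6) and (7) therefore give

$$u(x)\ge\chi(x)-\frac{C|x|}\Lambda,\qquad\mathbb E_su(x)\le\chi(x)+C\varepsilon+\frac C{1+x^2/\delta^2}.\tag{8}$$

**The test.** Put $\gamma=e^{-\varepsilon/H}$ and $x_t=t-H-\frac12$. Define

$$g^+(t)=\gamma^tu(x_t),\qquad g^-(t)=\gamma^t\{1-u(-x_t)\},\qquad g^\pm(\infty)=0.$$

We have $\gamma^H\ge1-\varepsilon$ and $\gamma^t|x_t|/\Lambda\le2\varepsilon$. Thus, for every $s$ and every $1\le t\le\infty$,

$$g^-(t)-C\varepsilon\le\mathbf 1\{t\le H\}\le g^+(t)+C\varepsilon.$$

Both functions are combinations of $O(X)$ powers $z^t$ with $|z|=\gamma$. Retain the corresponding $f_z$. By Lemma 4, all compatible processes share the values $\mathbb Eg^\pm(T)$. The robust width is therefore at most $\mathbb E_K(g^+-g^-)(T)+C\varepsilon$. By (8), the average of this bound over $s$ is at most

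$$C\varepsilon+C\sum_{t\ge1}\frac{\Pr_K(T=t)}{1+x_t^2/\delta^2}.\tag{9}$$

Norris et al. (2014, Proposition 1.1) show that an $a$-state chain first hits a given state at time $t$ with probability at most $a/t$. Adding a failure state gives $\Pr_K(T=t)\le\min\{1,(N+1)/t\}$. This is at most $4n/H$ for $t\ge H/2$. Since

$$\sum_{x\in\mathbb Z+1/2}(1+x^2/\delta^2)^{-1}=\pi\delta\tanh(\pi\delta)\le\pi\delta,$$

these times contribute at most $4\pi\varepsilon$ to the sum in (9). Earlier times contribute at most $4\delta^2/H^2\le\varepsilon$. Some value of $s$ therefore gives robust width $C\varepsilon$. □

Here $\|f_z\|_\infty\le1$ and $(1-\gamma)^{-1}\le2H/\varepsilon$. The coefficients of $g^\pm$ have total modulus $O(J)$. With (4), this proves the second bound in (3).

## D The triangular matrix in mean error

This appendix proves Theorem 3. Write $\eta=10^{-4}$, $S(x,y)=\mathbf 1\{x<y\}$, and $p=\log Y\ge2R$.

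### D.1 The law and a preliminary truncation

List the vertices of a complete binary tree of height $R$ in preorder: a vertex, its left subtree, then its right subtree. Leaves have height zero. A point of $\Omega$ has a leading digit in $\{1,\dots,Q\}$, followed by one digit $x_I\in\{1,2,3,4\}$ for each vertex $I$. Order the points lexicographically. Write $x_{<I}$ for all digits preceding $I$, including the leading one.

Under $\lambda_*$, the points $x,y$ are independent and uniform. Under $\lambda_I$, they share a uniform prefix before $I$, and their remaining digits are independent and uniform. Let $\lambda_h$ be the average of $\lambda_I$ over vertices of height $h$. Set

$$\lambda=\frac13\lambda_*+\frac13\lambda_0+\frac1{3R}\sum_{h=1}^R\lambda_h.$$

The zero matrix violates the hypothesis, so bounded $Y$ is covered by the choice of $c$. Assume $Y\ge2/\eta$ and $r=\operatorname{rank}U\le Y$.

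Choose an Auerbach basis $f_1,\dots,f_r$ of the row space in $L^1$ of the uniform law. Thus $\|f_i\|_1=1$, and each coefficient of any $f$ in this basis has modulus at most $\|f\|_1$. It follows that

$$|U(x,y)|\le\|U(x,\cdot)\|_1\sum_i|f_i(y)|.$$

The two factors have means at most $2$ and $Y$. Replace by zero the rows where the first exceeds $2Y^2$ and the columns where the second exceeds $Y^3$. This does not increase the rank. It affects $\lambda$-mass at most $2Y^{-2}\le\eta/Q$. For the new matrix, $Z=U-S$ satisfies

$$|Z|\le3Y^5,\qquad\mathbb E_{\lambda_*}|Z|\le\frac{6\eta}Q,\qquad\mathbb E_{\lambda_0}|Z|\le6\eta,\qquad\sum_{h=1}^R\mathbb E_{\lambda_h}|Z|\le6\eta R.\tag{10}$$

### D.2 A branching sample

A *particle* is a pair $(I,a)$, where $I$ is a vertex and $a$ is a prefix before $I$. Start with $Q$ labelled particles at the root, and assign their leading digits by a uniform random permutation. Regard them as siblings.

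A particle at an internal vertex $I$ has four labelled offspring. They inherit its prefix and receive the four values of digit $I$ by a fresh uniform permutation. Offspring 1 and 2 move to the left child. Offspring 3 and 4 move to the right child, filling the intervening digits independently and uniformly.

There are $Y$ final particles. A particle's label determines its vertex, and its prefix is uniform. Define the mean-zero digit functions

$$\alpha=\mathbf 1_{\{1\}}-\mathbf 1_{\{3\}},\qquad\beta=\mathbf 1_{\{2\}}-\mathbf 1_{\{4\}}.$$

For final particles $i=(j,a_i)$ and $i'=(j',a_{i'})$, put

$$B_{ii'}=\mathbb E_{\lambda_*}\bigl[U(x,y)\alpha(x_j)\beta(y_{j'})\mid x_{<j}=a_i,\ y_{<j'}=a_{i'}\bigr].$$

Then $\operatorname{rank}B\le r$. The contribution of $S$ to each diagonal entry is $(1-1-0+1)/16=1/16$. Distinct particles differ in a digit that both prefixes contain. Hence $S$ is constant under their conditioning and contributes zero.

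Let $O$ be the off-diagonal part of $B$, which depends only on $Z$. For any matrix $A$, define the norm

$$\|A\|_\diamond=\max\{\langle A,G\rangle:\text{ every row and column of }G\text{ has Euclidean norm at most }1\}.$$

We will show that $\mathbb E\|O\|_\diamond\le Cp^5Y$.

### D.3 One sibling block

We use two classical martingale inequalities. For Hilbert-space martingale differences and $q\ge2$, Burkholder (1988) gives

$$\Bigl\|\sum_jd_j\Bigr\|_q\le(q-1)\Bigl\|\Bigl(\sum_j|d_j|^2\Bigr)^{1/2}\Bigr\|_q.\tag{11}$$

For a finite nonnegative sequence $e_j$ adapted to $(\mathcal F_j)$, Garsia's lemma (Garsia, 1973) gives

$$\Bigl\|\sum_je_j\Bigr\|_p\le p\,\Bigl\|\max_j\mathbb E\Bigl[\sum_{l\ge j}e_l\Bigm|\mathcal F_j\Bigr]\Bigr\|_p.\tag{12}$$

To see (12), let $A_j$ be the partial sums. Then $A_\infty^p\le p\sum_j(A_j^{p-1}-A_{j-1}^{p-1})\sum_{l\ge j}e_l$. Condition each term on $\mathcal F_j$ and apply Hölder's inequality.

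**Lemma 6 (Mean error controls a block).** *Condition on two distinct siblings $(I,a)$ and $(I',a')$ of height $h$. Let $O'$ be the $4^h\times4^h$ block of $O$ indexed by their final descendants. Let $x,y$ be independent uniform extensions of $a,a'$. Then*

$$\mathbb E\|O'\|_\diamond\le Cp^44^h\bigl(\mathbb E|Z(x,y)|+1/Y\bigr).$$

*Proof.* For each outcome of the sample, choose a maximizer $G$ in the definition of $\|O'\|_\diamond$. Below, $j$ ranges over the leaves under $I$, and $j'$ over the leaves under $I'$. Each such leaf carries $2^h$ descendants. For labels $i$ at $j$ and $i'$ at $j'$, the pair $(a_i,a_{i'})$ has the law of $(x_{<j},y_{<j'})$. Define

$$g_{jj'}(b,b')=4^{-h}\sum_{i\text{ at }j}\ \sum_{i'\text{ at }j'}\mathbb E[G_{ii'}\mid a_i=b,\ a_{i'}=b'].$$

Abbreviate $g_{jj'}(x_{<j},y_{<j'})$ to $g_{jj'}$. Each entry of $O'$ depends only on its two prefixes, so

$$\mathbb E\|O'\|_\diamond=4^h\,\mathbb E[Z\Gamma],\qquad\Gamma=\sum_{j,j'}g_{jj'}\,\alpha(x_j)\beta(y_{j'}).\tag{13}$$

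**A Carleson-type condition.** Take vertices $J,J'$ in the subtrees of $I,I'$, with heights $s,s'$. We claim that

$$\mathbb E\Bigl[\sum_{j\text{ under }J}\ \sum_{j'\text{ under }J'}g_{jj'}^2\Bigm|x_{<J}=b,\ y_{<J'}=b'\Bigr]\le1.\tag{14}$$

By Jensen's inequality and the tower property, the left side is at most

$$4^{-h}\sum_{i,i'}\mathbb E\bigl[G_{ii'}^2\mid(a_i)_{<J}=b,\ (a_{i'})_{<J'}=b'\bigr],$$

where the labels range over the descendants under $J$ and $J'$. Group the labels by their ancestors at $J$ and $J'$. There are $2^{h-s}2^{h-s'}$ ancestor pairs. Within one group the conditioning event is the same, and the entries form a $4^s\times4^{s'}$ submatrix of $G$. Their squares sum to at most $\min(4^s,4^{s'})\le2^{s+s'}$. Multiplying these factors proves (14).

The leaves from $j$ onward split into at most $R+1$ subtrees whose roots do not precede $j$. The same holds for $j'$. Thus (14) implies

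$$\mathbb E\Bigl[\sum_{l\ge j,\ l'\ge j'}g_{ll'}^2\Bigm|x_{<j},y_{<j'}\Bigr]\le(R+1)^2.\tag{15}$$

**High moments.** Put

$$W_j=\mathbb E\Bigl[\sum_{l\ge j}\sum_{l'}g_{ll'}^2\Bigm|x_{<j},y\Bigr].$$

For fixed $x_{<j}$, this is a sum over $l'$ of nonnegative functions of $y_{<l'}$. By (12) and (15), $\|W_j\|_p\le p(R+1)^2$. There are at most $2^R$ leaves and $2^{R/p}\le2$, so $\|\max_jW_j\|_p\le2p(R+1)^2$.

For fixed $y$, apply (12) to $e_l=\sum_{l'}g_{ll'}^2$, which is a function of $x_{<l}$. Integrating over $y$ gives

$$\Bigl\|\sum_{j,j'}g_{jj'}^2\Bigr\|_p\le2p^2(R+1)^2.$$

Apply (11) to $\Gamma$ in $x$, with $y$ fixed. Then apply it in $y$, with $x$ fixed, to the vector $(\sum_{j'}g_{jj'}\beta(y_{j'}))_j$. This yields

$$\|\Gamma\|_{2p}\le4p^2\Bigl\|\sum_{j,j'}g_{jj'}^2\Bigr\|_p^{1/2}\le Cp^4.$$

Finally, $Y^{1/(2p)}=\sqrt2$ and $|Z|\le3Y^5$. Hölder's inequality gives

$$\mathbb E|Z\Gamma|\le\|\Gamma\|_{2p}\,\|Z\|_\infty^{1/(2p)}\,(\mathbb E|Z|)^{1-1/(2p)}\le Cp^4(\mathbb E|Z|+1/Y).$$

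Substitute this in (13). □

### D.4 From the block bound to rank

*Proof of Theorem 3.* The blocks of ordered sibling pairs partition the off-diagonal entries. We sum Lemma 6 over them.

The initial siblings contribute at most

$$Cp^44^RQ^2\bigl(\mathbb E_{\lambda_*}|Z|+1/Y\bigr)\le Cp^4Y.$$

At height $h<R$ there are $3Y/4^h$ ordered sibling pairs. Their parents are spread equally over the vertices of height $h+1$. For a parent at vertex $P$, the extensions $(x,y)$ have law $\lambda_P$ conditioned on $x_P\ne y_P$. This law is at most $\frac43\lambda_P$. Height $h$ therefore contributes at most $Cp^4(Y\mathbb E_{\lambda_{h+1}}|Z|+1)$. By (10),

$$\mathbb E\|O\|_\diamond\le Cp^4RY\le Cp^5Y.$$

The expected average of $|B_{ii}-1/16|$ is at most $\mathbb E_{\lambda_0}|Z|\le6\eta$. The expected fraction of indices where this deviation exceeds $1/32$ is thus below $1/50$. By Markov's inequality, some sample has at most $Y/4$ such indices and also satisfies $\|O\|_\diamond\le Cp^5Y$. Fix that sample.

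The norm $\|\cdot\|_\diamond$ is dual to a maximum of two norms. Hence $O=O_1+O_2$, where the Euclidean row norms of $O_1$ and the column norms of $O_2$ sum to $\|O\|_\diamond$. Delete the indices with a bad diagonal entry. Also delete those whose row in $O_1$ or column in $O_2$ has norm above $4\|O\|_\diamond/Y$. At least $Y/2$ indices remain.

Their principal submatrix $B'$ has trace at least $Y/64$ and Frobenius norm at most $Cp^5\sqrt Y$. Therefore

$$r\ge\operatorname{rank}B'\ge\frac{(\operatorname{tr}B')^2}{\|B'\|_F^2}\ge\frac{cY}{p^{10}}.\qquad\square$$

## E A chain that compares two delays

*Proof of the lower bound in Theorem 2.* If $n$ is bounded, then so is $X$, and the claim follows from $\dim V\ge1$. Assume $n$ is large.

Put $Q=\lfloor\eta/\varepsilon\rfloor$, so that $1\le Q\le n^{1/4}$. Choose the largest $R$ for which $a=Q\,4^{2^{R+1}-1}$ satisfies $3a^3\le n$. Then $2^R=\Theta(\log n)$ and $Y=\Theta(X)$. For large $n$ we also have $6/a\le\eta/(4Q)$. Identify $\Omega$ with $\{1,\dots,a\}$, and take $\lambda$ from Theorem 3. Set

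$$s=a^2,\qquad\rho=(a+\tfrac12)s/H\le1.$$

The chain has a clock $c_1\to\dots\to c_{as}$ and a countdown $d_{as}\to\dots\to d_0$. It starts at $c_1$. The state $d_0$ is absorbing with loss one, and all other losses are zero. There are $2a^3+1\le N$ states.

At each step the chain advances with probability $\rho$ and otherwise stays. An advance from $c_{xs}$ leaves the clock with probability $1/(a-x+1)$. It then enters $d_{(a+1-y)s}$, where $y$ has law $\lambda(\cdot\mid x)$. The exit index $x$ is uniform.

Given $x$ and $y$, failure takes $(a+1+x-y)s$ advances. This is therefore a one-exit chain with

$$v(x,y)=\Pr\{\operatorname{Bin}(H,\rho)\ge(a+1+x-y)s\}.$$

The threshold lies at least $s/2$ below the mean when $x<y$, and at least $s/2$ above it otherwise. Chebyshev's inequality gives

$$|v(x,y)-S(x,y)|\le\frac{4(a+1/2)}s\le\frac6a\le\frac\eta{4Q}.$$

Suppose a test $V$ has width at most $\varepsilon\le\eta/Q$. Lemma 5 supplies a matrix $U$ of rank at most $\dim V$ with $\mathbb E_\lambda|v-U|\le\eta/(2Q)$. Hence $\mathbb E_\lambda|S-U|<\eta/Q$. Theorem 3 now gives

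$$\dim V\ge\frac{cY}{\log^{10}Y}\ge\frac{cX}{\log^{10}X}.\qquad\square$$
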